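# A Square-Root Enumeration Algorithm for Sparse Zero-One Integer Programming Problems with Unrestricted Coefficients

Claude

*Autonomous unpublished manuscript*

Glover's multiphase-dual algorithm solves a 0-1 program in $m$ variables without generating any of the $2^m$ candidates twice. For $\gamma m$ constraints with coefficients of unrestricted size, later work gives time $2^{(1-1/O(\log\gamma))m}$, a saving that vanishes as $\gamma$ grows. We show that programs with $O(m)$ nonzero integer coefficients of any size can be solved deterministically in time $2^{(1/2+\varepsilon)m}$ and memory $2^{(1/4+\varepsilon)m}$, for every $\varepsilon>0$ and apart from factors polynomial in the input length. The time bound survives the addition of any number of equations, set-packing constraints and inequalities of bounded length, of $O(m)$ set-covering constraints, and of $o(m)$ arbitrary inequalities. A randomized version, which admits $o(m/\log m)$ arbitrary inequalities, needs polynomial memory and time $2^{0.95m}$. The proofs use a recent theorem of Gaspers on sums of products over rings. No improvement is claimed for programs made up entirely of arbitrary dense inequalities.

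---

**W**E CONSIDER the problem, written in the notation of GLOVER,<sup>[14]</sup>

$$\text{minimize } wb,\qquad \text{subject to } wA\ge c,\quad w_i=0,1. \tag{1}$$

There are $m$ variables, each column of $A$ gives a constraint, and the data are integers of any size. The *length* of a constraint is its number of nonzero coefficients. Logarithms are binary, and $O^*$ suppresses a polynomial in the input length, which may depend on parameters that are held fixed.

Theorem 1 of reference 14 guarantees that a tree search reaches an optimum of (1) without repeating a solution. This bounds the work by $O^*(2^m)$. The methods that have since lowered this bound, so far as they concern us, fall into three groups: (i) those that list the assignments to two halves of the variables and match the lists, (ii) those that search for such matches without storing the lists, and (iii) those that count solutions by algebraic cancellation.

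The first group begins with the $O^*(2^{m/2})$ knapsack algorithm of HOROWITZ AND SAHNI,<sup>[16]</sup> whose memory was reduced to $O^*(2^{m/4})$ by SCHROEPPEL AND SHAMIR.<sup>[25]</sup> UENO<sup>[26]</sup> treats systems of equations in this way. IMPAGLIAZZO, PATURI, AND SCHNEIDER<sup>[18]</sup> obtained an exponential saving for inequalities with $\gamma m$ nonzero coefficients, and with LOVETT<sup>[17]</sup> they reached $2^{(1-1/\mathrm{poly}(\gamma))m}$ for $\gamma m$ arbitrary inequalities. WILLIAMS<sup>[28]</sup> allows many more inequalities at a smaller saving. CHAN's<sup>[7]</sup> reduction of the matching step to the orthogonal vectors problem<sup>[1,8]</sup> gives

$$O^*\big(2^{(1-1/O(\log\gamma))m}\big). \tag{2}$$

For coefficients of unrestricted size, (2) is the best bound known to us, even when $A$ has only $\gamma m$ nonzero entries.

In the second group, BANSAL, GARG, NEDERLOF, AND VYAS<sup>[5]</sup> achieve time $2^{(0.86+o(1))m}$ in polynomial memory when there are $o(m/\log m)$ constraints in all. Their assumption of a random oracle was removed by CHEN, JIN, WILLIAMS, AND WU.<sup>[9]</sup>

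The third group arose from the subexponential satisfiability algorithms of 2026,<sup>[10,23]</sup> which GASPERS<sup>[13]</sup> extended to sums over commutative rings. It disposes of short constraints in time $2^{o(m)}$. However, $s$ long linear forms with coefficients up to $W$, the objective among them, contribute a factor $(mW)^{O(s)}$. When this factor is small the method is faster than ours. For an objective with $m$-bit coefficients its bound is already no better than enumeration.

The algorithm of this paper joins the first group to the third. The obstacle is that every division of the variables into halves may be crossed by a linear number of short constraints. We therefore run the algebraic method on indeterminates and cut its computation into a signed sum of products. Each product supplies its own division of the variables, and only the long constraints cross that division. For sparse problems the exponent in (2) then falls to $(1/2+\varepsilon)m$, whatever the constant $\gamma$.

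## THE PROBLEMS COVERED AND THE BOUNDS OBTAINED

We may assume that no inequality is always true or always false. In an inequality $wa\ge c_0$, call the value 1 *favorable* for $w_i$ if $a_i>0$, and the value 0 favorable if $a_i<0$. In these two cases the other value is *unfavorable*. Define

- $P$: the least number such that any $P$ favorable values ensure that the inequality holds;
- $Q$: the least number such that any $Q$ unfavorable values ensure that it fails.

Both numbers are found by sorting the $|a_i|$, and neither exceeds the length. A set-covering constraint has $P=1$, and a set-packing constraint has $Q=2$.

Fix an integer $k\ge2$. An equation, that is, a pair of opposite inequalities, has *load* 0. So does an inequality with $Q\le k$. Every other inequality has load $\min(P,Q)$. Given $\delta>0$, set aside inequalities in decreasing order of load until the remaining load is at most

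$$\delta m\sqrt{\log m}.$$

Call the inequalities set aside *exceptional*, and let $d=d(k,\delta)$ be their number.

By *solving* (1) we mean reporting infeasibility, or else finding an optimal solution and the number of optimal solutions.

**THEOREM 1.** *For every $k\ge2$ and $\varepsilon>0$ there is a $\delta>0$ such that all problems (1) with $d\le\delta m$ can be solved deterministically in time $O^*(2^{(1/2+\varepsilon)m})$. If $d\le\delta m/\log m$, this time is attained with memory $O^*(2^{(1/4+\varepsilon)m})$.*

**THEOREM 2.** *There is an absolute constant $\kappa>0$ with the following property. For every $k\ge2$ and $\gamma\ge2$ there is a $\delta>0$ such that all problems (1) with $d\le\gamma m$ can be solved deterministically in time $O^*(2^{(1-\kappa/\log\gamma)m})$.*

**THEOREM 3.** *For every $k\ge2$ there are a $\delta>0$ and a randomized algorithm for problems (1) with $d\le\delta m/\log m$ that uses polynomial memory and time $O^*(2^{0.95m})$. With probability at least $2/3$ it finds an optimal solution or correctly reports infeasibility.*

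All proofs are given in the appendix.

NOTE 1. If $A$ has $o(m\sqrt{\log m})$ nonzero entries, then $d=0$ for large $m$. This remains so after adding $O(m)$ covering constraints and any number of equations, packing constraints and inequalities of length at most $k$. The objective is always arbitrary.

NOTE 2. Theorem 2 is the bound (2) with only the exceptional inequalities counted. It gains nothing over (2) when nearly all constraints are exceptional.

NOTE 3. Lowering the exponent $1/2$ in Theorem 1 would lower it for counting the solutions of a single knapsack constraint, for which we know no better exponent. For deciding whether one equation has a solution, a randomized bound $O(2^{0.49m})$ has been announced.<sup>[24]</sup>

## THE PRELIMINARY TREE SEARCH

The first phase is an implicit enumeration of Glover's kind, stopped early. It discards a branch when a constraint becomes infeasible and drops a constraint when it becomes nonbinding. It branches only on variables that occur in many undecided constraints, a familiar rule in satisfiability algorithms.

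The inequalities with $Q\le k$ are thinned out by the following known result. A *clause* forbids one assignment to a set of variables.

**SPARSIFICATION LEMMA** (references 19 and 11; see also reference 13, Section 2.2). *For fixed $k$ and $\eta>0$, a system of clauses of length at most $k$ can be replaced, in time $O^*(2^{\eta m})$, by at most $2^{\eta m}m^{O(1)}$ systems of $O_{k,\eta}(m)$ such clauses, whose solution sets partition the original one. They are the leaves of a tree of polynomial depth, and can be produced in turn in polynomial memory.*

Adjoin the objective constraint $wb\le b_0$ to (1). A *$\lambda$-reduced system* consists of:

1. *local* constraints, each of length at most $\log m$, with total length at most $\lambda m\sqrt{\log m}$;
2. inequalities of length greater than $\log m$, with total length at most $\lambda m\sqrt{\log m}$;
3. one equation;
4. the exceptional inequalities and the objective constraint.

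We refer to items 2–4 as the *long* constraints.

**THEOREM 4.** *Fix $k$ and $\lambda>0$. For every sufficiently small $\delta>0$ and all large $m$, the set of feasible $w$ with $wb\le b_0$ is the disjoint union of the solution sets of at most $2^{\lambda m}$ $\lambda$-reduced systems. These can be produced in turn in polynomial memory and total time $O^*(2^{\lambda m})$.*

## THE PRODUCT EXPANSION

We use the following result in its form for 0-1 variables.

**RING THEOREM** (Gaspers,<sup>[13]</sup> Theorem 27, in the model of his Section 2.1). *There is an absolute constant $C$ with the following property. Let $\varphi_1,\varphi_2,\dots$ be functions with values in a commutative ring, given by tables. Suppose that each has at most $B$ of the $w_i$ as arguments, that every $w_i$ is used, and that the numbers of arguments sum to $\Lambda$. Then, after the input is read, $\sum_w\prod_j\varphi_j(w)$ can be computed deterministically with*

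$$O\big(2^{C\Lambda/\sqrt{\log(2+\Lambda/B)}}\big)$$

*operations, in memory polynomial in the input size and the length of a ring element. The ring is accessed only by additions and multiplications, starting from $0$, $\pm1$ and the table entries.*

This theorem evaluates a sum. We need a description of the individual summands, in a form that the long constraints can use. Let $\Phi(w)$ be 1 if $w$ satisfies the local constraints and 0 otherwise.

**THEOREM 5.** *For every $0<\theta<1$ there is a $\lambda$, $0<\lambda\le\theta$, such that for all large $m$ and every $\lambda$-reduced system there is an identity*

$$\Phi(w)=\sum_{t=1}^{R}\ \prod_j f_{tj}\big(w|_{J_{tj}}\big),\qquad R\le2^{\theta m}. \tag{3}$$

*The $f_{tj}$ are integer-valued. For each $t$ the sets $J_{t1},J_{t2},\dots$ partition the variables into $O(1/\theta)$ parts, each of size at most $\theta m$. The terms can be generated in time $O^*(2^{\theta m})$, and any value of a factor can be computed modulo $2^{m+1}$ within the same bound.*

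The proof applies to the computation of the Ring Theorem two devices from the theory of arithmetic circuits: separation into set-multilinear components<sup>[22]</sup> and depth reduction.<sup>[27,2]</sup> The partition may change from term to term, and the factors may be negative.

### Example

Suppose the local constraints are $w_1=w_4$ and $w_2=w_3$. With brackets denoting truth values, Lemma 7 of reference 13 gives an identity of the form (3):

$$[w_1=w_4][w_2=w_3]=[w_1=w_3][w_2=w_4]-(w_2-w_1)(w_4-w_3).$$

Let the long constraint be $5w_1+3w_2+6w_3+2w_4\ge7$. For each factor we list its contributions to the left side, with the value of the factor in parentheses.

| Product | First list | Second list | Weighted count of pairs with sum $\ge7$ |
|---|---|---|---|
| $[w_1=w_3][w_2=w_4]$ | 0 (+1), 11 (+1) | 0 (+1), 5 (+1) | 2 |
| $(w_2-w_1)(w_4-w_3)$ | 3 (+1), 5 (−1) | 2 (+1), 6 (−1) | −1 |

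The number of solutions is $2-(-1)=3$. They are $1001$, $0110$ and $1111$. The vector $1010$, which violates the local constraints, is counted in both rows and cancels.

## TREATMENT OF THE LONG CONSTRAINTS

The long constraints can be matched as inequalities or first turned into one equation. Both techniques are known. Because of the cancellation in (3) we need versions that count every solution exactly once, and so we include proofs.

**LEMMA 1.** *Let two lists contain together at most $N$ vectors in $\mathbb Z^D$, each carrying a weight modulo $2^{m+1}$. Consider the sum of the products of the weights over all pairs $x\ge y$, with $x$ in the first list and $y$ in the second. Apart from factors polynomial in $m$, $D$, $\log N$ and the length of the entries, this sum can be computed deterministically*

*(i) in time $N\binom{D+\lceil\log N\rceil}{D}$;*

*(ii) in time $N^{2-\kappa_1/\log\gamma}$ if $D\le\gamma\log N$ for a fixed $\gamma\ge2$, where $0<\kappa_1\le1/4$ is an absolute constant.*

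Part (i) is multidimensional divide-and-conquer.<sup>[6]</sup> Part (ii) combines Chan's reduction<sup>[7]</sup> with the counting algorithm of CHAN AND WILLIAMS.<sup>[8]</sup>

**LEMMA 2.** *If $d\le\delta m/\log m$, the solution set of the long constraints of a $\lambda$-reduced system is the disjoint union of at most $2^{6\delta m+o(m)}$ sets, each defined by one equation with coefficients of $O(m^3)$ bits. The equations can be produced in turn, each in polynomial time and memory.*

The passage from an inequality to a few equations follows references 15 and 21.

## THREE VERSIONS OF THE ALGORITHM

Each version is applied to every reduced system of Theorem 4.

*Method A.* For each term of (3), gather the parts into two classes of nearly equal size. List the assignments to each class, weighted by the product of that class's factors. Match the two lists by Lemma 1, and add the results over all terms. This gives Theorem 2 and the first assertion of Theorem 1.

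*Method B.* For each equation of Lemma 2 and each term of (3), gather the parts into four classes. Generate the two half-lists in sorted order without storing them, as in reference 25, and merge them. This gives the memory bound of Theorem 1.

*Method C.* For each equation of Lemma 2, begin listing its solutions and checking the local constraints. If the solutions prove too numerous, the left side of the equation can take only relatively few values. The equation may then be replaced by a congruence, which the Ring Theorem handles by means of roots of unity. This gives Theorem 3. The opposition between many solutions and many values comes from references 3 and 5, and the use of roots of unity to save memory from reference 20.

## EXTENSION TO BOUNDED INTEGER VARIABLES

Suppose the variables are integers with $0\le w_i\le\alpha_i$, and each occurs in at most a fixed number $\gamma$ of inequalities. Equations and the objective are unrestricted. Write each variable in binary, using $M=\sum_i\lceil\log(\alpha_i+1)\rceil$ bits in all, and retain the constraints $w_i\le\alpha_i$.

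Solutions of the two problems correspond one to one, and the new inequalities have total length at most $(\gamma+1)M$. Theorem 1 therefore solves the problem in time $O^*(2^{(1/2+\varepsilon)M})$. Theorem 3 finds an optimum, with bounded error, in polynomial memory and time $O^*(2^{0.95M})$.

## APPENDIX

### Proofs of Theorems

Throughout, $m$ is large in terms of the fixed parameters. Smaller problems are solved by enumeration.

A system of integer equations $g_j(w)=0$ is equivalent to the single equation $\sum_jG^jg_j(w)=0$ whenever the integer $G$ exceeds every possible $|g_j(w)|$. We call this *aggregation*. It takes polynomial time.

**Proof of Theorem 4.** Aggregate the equations of (1) into one.

Consider an inequality with $Q\le k$. Take each set $U$ of at most $k$ of its variables such that the inequality fails when exactly the variables in $U$ are unfavorable. Write the clause that forbids all of $U$ to be unfavorable. These clauses follow from the inequality, since further unfavorable values only lower its left side. Conversely, if a violating vector has at most $k$ unfavorable values, it is forbidden directly. If it has more, any $k$ of them form a forbidden set. So the clauses are equivalent to the inequality. Apply the Sparsification Lemma to all these clauses with $\eta=\lambda/4$.

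There remain the nonexceptional inequalities of positive load. For each of them, call its favorable values *decisive* if $P\le Q$, and its unfavorable values decisive otherwise. Call an inequality *undecided* under a partial assignment if some completion satisfies it and some completion violates it. While undecided, an inequality can receive at most $\min(P,Q)$ decisive values.

Put $\Delta=\sqrt{\delta\log m}$. As long as some free variable occurs in more than $\Delta$ undecided inequalities, branch on it. One of its two values is decisive for more than $\Delta/2$ of them. Mark that branch, and leave the other unmarked. A path from the root has length at most $m$ and contains at most

$$2\delta m\sqrt{\log m}/\Delta=2\sqrt\delta\,m$$

marked branches. A leaf is determined by the depths of the marked branches above it. Hence there are at most $\sum_{i\le2\sqrt\delta m}\binom mi\le2^{\lambda m/4}$ leaves if $\delta$ is small.

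Discard a leaf if an inequality is certain to fail there. Otherwise replace the inequalities under consideration by constraints of length 1 recording the fixed values, together with the undecided inequalities restricted to the free variables. These have total length at most $m+\Delta m$.

Pair each leaf with each sparsified system of clauses. The constraints so obtained have total length $O_{k,\lambda}(m)+\Delta m$. This is at most $\lambda m\sqrt{\log m}$ if $\sqrt\delta\le\lambda/2$. Sort them by length into items 1 and 2, and adjoin items 3 and 4. Both branchings partition the solutions, and both can be traversed depth first. The stated bounds follow. ∎

**Proof of Theorem 5.** Let $r=\lceil3/\theta\rceil$ and $\lambda=\theta/(4Cr)$, where we may assume $C\ge1$.

*Step 1: a program for the table of $\Phi$.* Divide the variables into $K=\lceil m/B\rceil$ blocks $I_1,\dots,I_K$ of size at most $B=\lfloor\log m\rfloor$. Introduce an indeterminate $y_{g,u}$ for each block $g$ and each assignment $u$ to $I_g$, and put

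$$Z=\sum_w\Phi(w)\prod_{g=1}^K y_{g,\,w|I_g}.$$

This is a sum of the kind in the Ring Theorem, over $\mathbb Z[y]$. Its functions are the indicators of the local constraints and the $K$ functions $u\mapsto y_{g,u}$. We have $m\le\Lambda\le m+\lambda m\sqrt{\log m}$ and $\log(2+\Lambda/B)\ge\frac12\log m$. The number of operations is therefore at most

$$2^{(\sqrt2\,C\lambda+o(1))m}. \tag{4}$$

The algorithm only adds and multiplies ring elements. We can thus run it while recording these operations instead of performing them. The result is a straight-line program for $Z$ whose length is bounded by (4).

*Step 2: types.* For $S\subseteq\{1,\dots,K\}$, say that a polynomial has *type* $S$ if each of its monomials is a product of exactly one indeterminate from each block in $S$, and nothing else. Write $X_S$ for the part of a polynomial $X$ that has type $S$. Then

$$(X+Y)_S=X_S+Y_S,\qquad (XY)_S=\sum_{T\subseteq S}X_TY_{S\setminus T}.$$

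Use these formulas to compute all the parts of every line. This gives a *typed program*, in which each line has a declared type and is one of the following:

- zero, a constant $\pm1$, or an indeterminate;
- the sum of two earlier lines of the same type;
- the product of two earlier lines of disjoint types.

Since $Z$ has type $\{1,\dots,K\}$, one of the lines equals $Z$. The length has grown by a factor $O(3^K)=2^{o(m)}$, so it is at most $s=2^{2C\lambda m}$.

*Step 3: detaching one factor.* Let $\tau=\lceil K/r\rceil$. In any typed program, call a line *large* if its type has more than $\tau$ blocks. Call a large product line a *boundary* line if neither of its inputs is large. The type of a boundary line has more than $\tau$ and at most $2\tau$ blocks.

For a large line $v$ and a boundary line $e$ with $\operatorname{type}(e)\subseteq\operatorname{type}(v)$, define a polynomial $E_{v,e}$ of type $\operatorname{type}(v)\setminus\operatorname{type}(e)$ as follows.

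- If $v$ is a zero line or a boundary line, let $E_{v,e}$ be 1 when $v$ is the line $e$, and 0 otherwise.
- If $v=v'+v''$, let $E_{v,e}=E_{v',e}+E_{v'',e}$.
- If $v=v'v''$ is not a boundary line, fix a large input $v'$, independently of $e$. Let $E_{v,e}=E_{v',e}\,v''$ when $\operatorname{type}(e)\subseteq\operatorname{type}(v')$, and $E_{v,e}=0$ otherwise.

These cases cover all large lines, because $\tau\ge1$. Induction along the program gives

$$v=\sum_e E_{v,e}\cdot e. \tag{5}$$

For fixed $e$, the definitions add at most one line for each old line. Thus $E_{v,e}$ has a typed program of at most twice the old length.

*Step 4: iteration.* Apply (5) to $Z$. Apply it again to each resulting $E_{v,e}$ in its own program, and continue until the remaining type has at most $\tau$ blocks. Each application removes more than $\tau\ge K/r$ blocks, so the depth is less than $r$.

This writes $Z$ as a sum of at most $(2^rs)^r$ products. Each product has at most $r$ factors, whose types partition $\{1,\dots,K\}$, with an empty type allowed. Each factor has a program of length at most $2^rs$ and involves at most $2\tau B\le\theta m$ of the variables $w_i$. The whole construction takes time $O^*((2^rs)^{r+1})$. Since $2C\lambda(r+1)<\theta$, both this time and the number of products are within the stated bounds.

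Now compare the coefficients of $\prod_gy_{g,w|I_g}$ on the two sides. This gives (3), with $f_{tj}$ the table of coefficients of the corresponding factor. To evaluate $f_{tj}$ at an assignment, set the indeterminates named by that assignment to 1 and all others to 0, and run the factor's program modulo $2^{m+1}$. ∎

**Proof of Lemma 1.** In each coordinate, replace the entries by their ranks in the combined list, placing vectors of the second list first among ties. The condition on a pair becomes $x>y$ in every coordinate.

(i) Let $h=\lceil\log N\rceil$. Divide the points at the median of the last coordinate. Pairs within one half are treated recursively. A pair that is separated can qualify only if $x$ is in the upper half and $y$ in the lower. These pairs are treated by one recursive call with the last coordinate dropped. With no coordinates left, the answer is the product of the two total weights. With at most one point left, it is zero.

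There are at most $2^i\binom{i+j}{j}$ calls reached by $i$ halvings and $j$ drops, and each has at most $2^{h-i}$ points. Summing over $i\le h$ and $j\le D$ proves (i).

(ii) We use the following theorem of reference 8. There is a constant $\kappa_0>0$ such that, for every fixed $g\ge2$, the orthogonal pairs between two lists of at most $N$ 0-1 vectors of dimension at most $g\log N$ can be counted deterministically in time $O(N^{2-\kappa_0/\log g})$. We may take $\kappa_0\le1/4$. Splitting the weights into bits extends the theorem to weighted counts, at a cost of $(m+1)^2$ calls.

Let $q=\lceil C'\gamma\rceil^4$ for a large absolute constant $C'$, and let $\mu=\kappa_0/\log(2q\gamma)$. Add points of weight zero so that there are exactly $N$ points and $N$ is a power of $q$. This increases $N$ by at most a constant factor.

A *node* consists of a set of points, an index $j$, and, for each point and each coordinate before $j$, a label in $\{1,\dots,q\}$. Its task is to sum over the pairs in which $x$ has the larger label in every coordinate before $j$ and the larger entry in every other coordinate. The root has all the points and $j=1$.

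A node with at most $\sqrt N$ points examines all pairs. Any other node divides its points, separately in each coordinate from $j$ onward, into $q$ equal consecutive buckets. There are then two kinds of pairs.

- Pairs that share no bucket are decided by labels and bucket numbers alone. A strict comparison of two such numbers is an orthogonality test in dimension $q$: give $x$ the indicator of the numbers at least as large as its own, and give $y$ the indicator of its own number. One orthogonal vectors count in dimension $qD$ therefore treats these pairs.
- Pairs that first share a bucket in coordinate $j'$ are passed to a child. The child consists of that bucket and has index $j'$. The bucket numbers in coordinates $j,\dots,j'-1$ become labels.

Every qualifying pair is counted exactly once.

Indices do not decrease along a path, so there are at most $q^i\binom{D+i-1}{i}$ nodes at depth $i$. Each has $N_i=N/q^i$ points. If $N_i>\sqrt N$, then $qD\le2q\gamma\log N_i$, and the node costs $N_i^{2-\mu}\le N^{2-\mu}q^{-3i/2}$. Otherwise $q^i\ge\sqrt N$, and its cost $N_i^2$ obeys the same bound. The total is at most

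$$N^{2-\mu}\sum_{i\ge0}\binom{D+i-1}{i}q^{-i/2}=N^{2-\mu}\big(1-q^{-1/2}\big)^{-D}\le N^{2-\mu+2\gamma/\sqrt q}.$$

For large $C'$ we have $2\gamma/\sqrt q\le\mu/2$ for all $\gamma\ge2$. Since $\log(2q\gamma)=O(\log\gamma)$, part (ii) follows. ∎

**Proof of Lemma 2.** By the theorem of FRANK AND TARDOS,<sup>[12]</sup> an integer affine function of $\ell\ge1$ variables can be replaced in polynomial time by one with coefficients of $O(\ell^3)$ bits that has the same sign (positive, zero or negative) at every 0-1 point.

Apply this to an inequality $wa\ge c_0$ of length $\ell$. Choose $H=O(\ell^3)$ so that $2^H$ exceeds $|c_0|$ and all $|a_i|$. For $0\le h\le H$ put

$$g_h(w)=\sum_i\lfloor a_i/2^h\rfloor w_i+\lfloor-c_0/2^h\rfloor.$$

Then $g_0=wa-c_0$, $g_H\le0$, and $0\le g_h-2g_{h+1}\le\ell+1$. In particular $g_{h+1}\ge0$ implies $g_h\ge0$. Hence the inequality holds exactly when either $g_H=0$, or $g_h\ge0>g_{h+1}$ for some $h<H$. These alternatives exclude one another.

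When $g_h\ge0>g_{h+1}$, we have $g_h\le\ell-1$ and $g_{h+1}\ge-(\ell+1)/2$. Specifying the two values divides the solutions of the inequality into $O(\ell^5)$ disjoint cases, each given by at most two equations.

Choose one case for every long inequality. The lengths $\ell_j$ in item 2 exceed $\log m$, so

$$\sum_j\log\ell_j\le\frac{\log\log m}{\log m}\sum_j\ell_j=o(m).$$

They therefore contribute $2^{o(m)}$ choices. Item 4 contributes at most $m^{6(d+1)}\le2^{6\delta m+o(m)}$ choices. For each choice, aggregate its equations with that of item 3, and apply the Frank–Tardos theorem once more. ∎

**Proof of Theorem 1.** It suffices to count the feasible $w$ with $wb\le b_0$. Binary search on $b_0$ then gives the optimal value and the number of optimal solutions. One optimal solution is found by fixing the variables in turn, which adds only constraints of load 0. Counts lie between 0 and $2^m$, so they may be computed modulo $2^{m+1}$.

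Assume $\varepsilon<1/2$ and put $\theta=\varepsilon/10$. Take $\lambda$ from Theorem 5, and then take $\delta$ small enough for Theorem 4 and for the estimates below. There are at most $2^{2\theta m}$ pairs consisting of a reduced system and a term of (3). For each pair we must sum the term over all $w$ that satisfy the long constraints.

*Method A.* Assign the parts of the term one at a time to the smaller of two classes. Each class ends with at most $(1/2+\theta)m$ variables. Write the long constraints as $D$ inequalities, where

$$D\le d+3+\lambda m/\sqrt{\log m}. \tag{6}$$

For each assignment to the first class, let $x$ be its contribution to the left sides. For each assignment to the second, let $y$ be the right sides minus its contribution. Weight each vector by the product of the factors in its class. The combined assignment satisfies the long constraints exactly when $x\ge y$, so the required sum is that of Lemma 1.

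The lists take time $O^*(2^{(1/2+2\theta)m})$ to prepare, and we may take $\log N=\lceil(1/2+\theta)m\rceil+1$. If $d\le\delta m$, then $D\le2\delta m$, and the binomial coefficient in Lemma 1(i) is at most $2^{\theta m}$ for small $\delta$. The total time is $O^*(2^{(1/2+4\theta)m})$.

*Method B.* If $d\le\delta m/\log m$ and $6\delta<\theta$, Lemma 2 gives at most $2^{\theta m}$ equations $wa=c_0$ for each reduced system. For each equation and term, form four classes of at most $(1/4+\theta)m$ variables. Store their weighted lists of contributions to $wa$ in sorted order.

The sums of pairs from the first two lists can be generated in increasing order by a heap. The heap holds, for each entry of the first list, its next unused partner in the second. In the same way generate, in increasing order, $c_0$ minus the sums of pairs from the last two lists. In each stream add up the weights belonging to one value as they pass. For each value common to the two streams, add the product of its two totals to the answer.

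The memory is $O^*(2^{(1/4+\theta)m})$, including the programs of Theorem 5. The total time is $O^*(2^{(1/2+5\theta)m})$. ∎

**Proof of Theorem 2.** Put $\mu=\kappa_1/\log(4\gamma)$, and use Method A with $\theta=\mu/16$. By (6), $D\le2\gamma m\le4\gamma\log N$. Lemma 1(ii) therefore treats each term in time $O^*(N^{2-\mu})$, which also covers the preparation of the lists. The total exponent, divided by $m$, is at most

$$2\theta+(1/2+\theta)(2-\mu)\le1-\mu/4.$$

Since $\log(4\gamma)\le3\log\gamma$, we may take $\kappa=\kappa_1/12$. ∎

**Proof of Theorem 3.** Let $\theta=10^{-4}$, and choose $\lambda$ and $\delta$ as for Method B. Use binary search, successive fixing of variables, Theorem 4 and Lemma 2. The problem reduces to $O^*(2^{2\theta m})$ questions of the following form: is there a $w$ with $\Phi(w)=1$ and $wa=c_0$? Here $a$ and $c_0$ have entries of $O(m^3)$ bits.

Each randomized test below is repeated polynomially many times, so that with probability at least $2/3$ all tests in the entire run are correct. We analyze that event, and stop the run if it exceeds the stated time. Put $\beta=0.636$.

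*Step 1: listing.* By reference 9, the solvability of such an equation in $n\le m$ variables can be tested with bounded error in polynomial memory and time $O^*(2^{0.86n})$. Negative coefficients are first removed by complementing variables.

For each assignment to the first $\lfloor\beta m\rfloor$ variables, search the remaining variables depth first. Enter a node only if the test says that the equation is solvable below it. Evaluate $\Phi$ at each solution reached. Stop as soon as more than $2^{\beta m}$ solutions have been listed in all.

Every node entered leads to a solution, so $O(m2^{\beta m})$ tests are made. The time is

$$O^*\big(2^{(\beta+0.86(1-\beta))m}\big)=O^*\big(2^{0.94904m}\big).$$

If the listing is completed, it answers the question.

*Step 2: few values.* Otherwise the set $X$ of solutions of $wa=c_0$ has more than $2^{\beta m}$ members. Let $Y$ contain one 0-1 vector for each value of $wa$. The integer vectors $x+y$, for $x\in X$ and $y\in Y$, are distinct. Indeed, $x+y=x'+y'$ gives $ya=y'a$, hence $y=y'$ and $x=x'$. They all lie in $\{0,1,2\}^m$, so

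$$|Y|\le V=\lceil3^m2^{-\beta m}\rceil\le2^{0.949m}.$$

At most $O(Vm^3)$ primes divide a nonzero value of $wa-c_0$, whereas there are $\Omega(Vm^4)$ primes up to $Vm^5$. Choose $p$ at random among the latter. With probability $1-O(1/m)$, the congruence $wa\equiv c_0\pmod p$ has the same 0-1 solutions as the equation.

*Step 3: counting the solutions of the congruence.* With $\zeta=\exp(2\pi\sqrt{-1}/p)$, the number of these solutions that satisfy $\Phi(w)=1$ is

$$\frac1p\sum_{h=0}^{p-1}\zeta^{-hc_0}\sum_w\Phi(w)\prod_i\big(\zeta^{ha_i}\big)^{w_i}. \tag{7}$$

For each $h$, replace the $m+1$ roots of unity by approximations with error at most $2^{-3m}$, whose real and imaginary parts are multiples of $2^{-3m-2}$. These are computable in polynomial time. Each product changes by at most $2(m+1)2^{-3m}$. Hence (7) changes by at most $2(m+1)2^{-2m}<1/2$, and its value can be recovered by rounding.

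Multiply both values of each one-variable factor by $2^{3m+2}$. The inner sum becomes a Gaussian integer of $O(m^2)$ bits. The Ring Theorem computes it exactly if we work in $\mathbb Z[\sqrt{-1}]/(2^\nu)$ for a sufficiently large $\nu=O(m^2)$. Every table has at most $m$ entries, so the memory is polynomial. The estimate (4) applies unchanged, and bounds the time for one $h$ by $O^*(2^{\theta m})$. Accumulating (7) one $h$ at a time takes $O^*(2^{(0.949+\theta)m})$.

Each question is thus answered in polynomial memory and time $O^*(2^{0.9491m})$. All the questions together take $O^*(2^{0.9493m})$. ∎

## REFERENCES

1. ABBOUD, A., WILLIAMS, R., AND YU, H., "More Applications of the Polynomial Method to Algorithm Design," *Proc. SODA*, 2015.
2. AGRAWAL, M., AND VINAY, V., "Arithmetic Circuits: A Chasm at Depth Four," *Proc. FOCS*, 2008.
3. AUSTRIN, P., KASKI, P., KOIVISTO, M., AND NEDERLOF, J., "Dense Subset Sum May Be the Hardest," *Proc. STACS*, 2016.
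4. BALAS, E., "An Additive Algorithm for Solving Linear Programs with Zero-One Variables," *Opns. Res.* **13** (1965). (The method that reference 14 extends.)
5. BANSAL, N., GARG, S., NEDERLOF, J., AND VYAS, N., "Faster Space-Efficient Algorithms for Subset Sum, k-Sum and Related Problems," *SIAM J. Comput.* **47** (2018); arXiv:1612.02788.
6. BENTLEY, J. L., "Multidimensional Divide-and-Conquer," *Comm. ACM* **23** (1980).
7. CHAN, T. M., "Orthogonal Range Searching in Moderate Dimensions: k-d Trees and Range Trees Strike Back," *Proc. SoCG*, 2017.
8. ———, AND WILLIAMS, R., "Deterministic APSP, Orthogonal Vectors, and More: Quickly Derandomizing Razborov-Smolensky," *Proc. SODA*, 2016.
9. CHEN, L., JIN, C., WILLIAMS, R., AND WU, H., "Truly Low-Space Element Distinctness and Subset Sum via Pseudorandom Hash Functions," *Proc. SODA*, 2022.
10. CLAUDE (ANTHROPIC), "A $2^{o(n)}$ Time Algorithm for 3-SAT," preprint, October 2026.
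11. DELL, H., HUSFELDT, T., MARX, D., TASLAMAN, N., AND WAHLÉN, M., "Exponential Time Complexity of the Permanent and the Tutte Polynomial," *ACM Trans. Algorithms* **10** (2014).
12. FRANK, A., AND TARDOS, É., "An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization," *Combinatorica* **7** (1987).
13. GASPERS, S., "A Refutation of #ETH via Ring CSPs, and Its Algorithmic Consequences," arXiv:2612.34699, 2026.
14. GLOVER, F., "A Multiphase-Dual Algorithm for the Zero-One Integer Programming Problem," *Opns. Res.* **13**, 879-919 (1965).
15. HANSEN, K. A., AND PODOLSKII, V. V., "Exact Threshold Circuits," *Proc. CCC*, 2010.
16. HOROWITZ, E., AND SAHNI, S., "Computing Partitions with Applications to the Knapsack Problem," *J. ACM* **21** (1974).
17. IMPAGLIAZZO, R., LOVETT, S., PATURI, R., AND SCHNEIDER, S., "0-1 Integer Linear Programming with a Linear Number of Constraints," arXiv:1401.5512, 2014.
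18. ———, PATURI, R., AND SCHNEIDER, S., "A Satisfiability Algorithm for Sparse Depth Two Threshold Circuits," *Proc. FOCS*, 2013.
19. ———, PATURI, R., AND ZANE, F., "Which Problems Have Strongly Exponential Complexity?" *J. Comput. System Sci.* **63** (2001).
20. LOKSHTANOV, D., AND NEDERLOF, J., "Saving Space by Algebraization," *Proc. STOC*, 2010.
21. NEDERLOF, J., VAN LEEUWEN, E. J., AND VAN DER ZWAAN, R., "Reducing a Target Interval to a Few Exact Queries," *Proc. MFCS*, 2012.
22. NISAN, N., AND WIGDERSON, A., "Lower Bounds on Arithmetic Circuits via Partial Derivatives," *Comput. Complexity* **6** (1997).
23. OPENAI, "The Exponential Time Hypothesis Is False," preprint, October 2026.
24. ———, "Subset Sum in Time $O(2^{0.49n})$," preprint, October 2026.
25. SCHROEPPEL, R., AND SHAMIR, A., "A $T=O(2^{n/2})$, $S=O(2^{n/4})$ Algorithm for Certain NP-Complete Problems," *SIAM J. Comput.* **10** (1981).
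26. UENO, K., "Exact Algorithms for 0-1 Integer Programs with Linear Equality Constraints," arXiv:1405.6851, 2014.
27. VALIANT, L. G., SKYUM, S., BERKOWITZ, S., AND RACKOFF, C., "Fast Parallel Computation of Polynomials Using Few Processors," *SIAM J. Comput.* **12** (1983).
28. WILLIAMS, R., "New Algorithms and Lower Bounds for Circuits with Linear Threshold Gates," *Proc. STOC*, 2014.
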